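\documentclass[a4paper,oneside,11pt]{article}

\usepackage{enumitem}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\usepackage[ruled,vlined,linesnumbered,algosection]{algorithm2e}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\DeclareMathOperator*{\minimize}{minimize}
\DeclareMathOperator{\stt}{subject~to}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\innprod}[2]{\langle #1, #2 \rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Predict}{\textnormal{\textsc{Predict}}}
\newcommand{\Descend}{\textnormal{\textsc{Descend}}}
\newcommand{\Solve}{\textnormal{\textsc{Solve}}}

\begin{document}

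\title{\bfseries Regularized Interior Point Methods with Polylogarithmic Complexity for Subanalytic Parametric Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Optimization-based control needs solvers whose effort can be bounded before the data are known.
This paper derives such bounds for a regularized interior point method on nonconvex programs with bounded variables and a parameter in a compact set.
The problem functions are assumed subanalytic, with uniformly Lipschitz second derivatives.
We require no constraint qualification, second-order condition, strict complementarity or feasibility.
For every parameter and every warm start, a randomized Newton continuation finds an $\eps$-KKT point, or an $\eps$-stationary point of the constraint violation, within $O(\log^2(1/\eps))$ Newton steps in expectation.
Along a subanalytic parameter trajectory whose past is known exactly, this accuracy is maintained at $J$ equally spaced sampling instants with $J+O(\log^2(J/\eps))$ expected Newton steps in total, although solutions may bifurcate, jump or disappear.
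We also show that every black-box method needs $\Omega(\log(1/\eps))$ evaluations in the worst case.
The analysis assumes exact arithmetic.
Its constants depend on the parametric family and, for tracking, on the trajectory, but not on the individual instance, the warm start, $\eps$ or $J$.
\end{abstract}
\noindent{\small\textbf{AMS MSC.} 65K05, 90C26, 90C30, 90C31, 90C51}

\section{Introduction}
In nonlinear model predictive control (MPC) the same optimization problem is solved again and again, with new data and a fixed deadline.
A solver for this task should profit from the previous solution and tolerate degenerate or infeasible instances.
With these aims, De~Marchi \cite{demarchi2022} combined a barrier for the bounds with a proximal penalty for the equalities, obtaining subproblems that are always feasible and satisfy a constraint qualification; see also \cite{ma2018,montoison2025}.
The analysis in \cite{demarchi2022} describes the limit points of this scheme.
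It leaves open how much work an instance can require and what is gained by warm-starting.
We address both questions.

Consider the parametric nonconvex problem
\begin{align}\label{eq:P}\tag{P}
	\minimize_{x\in\R^n}\quad&f(x,p) \\
	\stt\quad&c(x,p) = 0 ,\qquad 0\leq x \leq 1 ,\nonumber
\end{align}
where $c$ has values in $\R^m$ and $p$ ranges over a compact set $\PP$.
Any finite bounds can be scaled to this form.
We assume that $f$ and $c$ are subanalytic and have Lipschitz second derivatives in $x$, uniformly in $p$.
This covers polynomial and real-analytic models as well as cubic splines.

Execution-time certificates with logarithmic dependence on the tolerance $\eps$ are available for convex quadratic programs \cite{wu2025}.
For nonconvex programs, the worst-case bounds for penalty, augmented Lagrangian and barrier methods are powers of $1/\eps$ \cite{cartis2022,birgin2020,hinder2024}, and smoothness alone permits nothing better \cite{vavasis1993,carmon2020}.
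Real-time iterations take one Newton step per sample, but their analysis rests on strong regularity or related second-order conditions \cite{diehl2005,zavala2010,dontchev2013}.
Extensions allow nonunique multipliers \cite{kungurtsev2017} or complementarity constraints \cite{nurkanovic2026}.
Loss of regularity cannot be dismissed as exceptional, since it occurs in generic one-parameter families.
Path-following with jumps \cite{guddat1990} treats such families, but gives no bound on the work and may stop where a component of the feasible set vanishes.

Puiseux expansions of barrier and homotopy paths give another way to handle degeneracy \cite{morgan1992,basu2025}.
They have recently led to superlinear methods for semidefinite programs without strict complementarity \cite{mohammadnezhad2026} and for corank-one polynomial systems \cite{karapetyants2026}.
Those results concern the final phase of a run on one instance.
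A deadline requires a bound on the whole run, valid for all instances at once.
For explicitly given polynomial data, symbolic elimination has such a bound \cite{renegar1992}, but it works on the coefficients and does not apply to a model accessed through evaluations.

Our contributions, under the assumptions above and in exact arithmetic, are the following.
\begin{enumerate}[label=(\roman*)]
	\item For every $p\in\PP$ and every warm start, an $\eps$-KKT point or an $\eps$-stationary point of the constraint violation is found with at most $C\log^2(1/\eps)$ evaluations and Newton steps in expectation (Theorem~\ref{thm:uniform}).
	From a feasible warm start the result is an $\eps$-KKT point whose cost exceeds the initial one by at most $\eps$.
	\item Along a subanalytic trajectory $p(\cdot)$ whose past is known exactly, $J$ equally spaced samples require at most $J+C\log^2(J/\eps)$ Newton steps in expectation.
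	With high probability, all but $C\log(J/\eps)$ samples take a single Newton step (Theorem~\ref{thm:tracking}).
	Here $C$ depends on the trajectory too.
	\item On some admissible family, every method that accesses the problem only through evaluations needs $\Omega(\log(1/\eps))$ of them (Proposition~\ref{prop:lower}).
\end{enumerate}
The algorithms use only function values and first and second derivatives, and need no knowledge of the singularities.
We are not aware of an earlier polylogarithmic bound for a Newton-type method on nonconvex programs that is global, uniform over the instances and free of regularity conditions.
The constant $C$ is not explicit and may grow very quickly with $n$.%
\footnote{A bound polynomial in both $n$ and $\log(1/\eps)$ is not to be expected, since finding a KKT point of a box-constrained quadratic program is CLS-complete \cite{fearnley2024}.}

Several ingredients have a history.
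Random perturbations of a homotopy go back to \cite{chow1978}, and polynomial predictors are classical \cite{allgower1990}.
Releasing one coordinate at a time resembles variable-dimension methods \cite{vanderlaan1979,daskalakis2023}.
Bounds on near-critical values and coverings by logarithmically many analytic charts are due to Yomdin \cite{yomdin1983,yomdin2008}; see \cite{cluckers2020,binyamini2019} for uniform parametrizations.
What we add is a descent scheme that passes through each chart at most once and needs only a bounded number of jumps.

\paragraph*{Outline}
Section~\ref{sec:stationarity} fixes the solution concepts and Section~\ref{sec:methods} describes the algorithms.
The upper bounds are proved in Section~\ref{sec:convergence} and the lower bound in Section~\ref{sec:lower}.
Section~\ref{sec:conclusion} discusses what remains open.

\paragraph*{Notation}
We write $\norm{\cdot}$ for the Euclidean and spectral norms, $e_k$ for the $k$-th unit vector, and $A\succ B$ if $A-B$ is positive definite.
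Derivatives of $f$ and $c$ are taken in $x$, with $\nabla c\in\R^{m\times n}$.
The argument $p$ is often omitted.

\section{Optimality and Stationarity}\label{sec:stationarity}
We adapt the approximate KKT conditions of \cite[\S 2]{demarchi2022} to two-sided bounds.
A vector $z\in\R^n$ is \emph{$\eps$-complementary} to $x\in[0,1]^n$ if
\[
	\min\{x_i,-z_i\}\leq\eps \quad\text{and}\quad \min\{1-x_i,z_i\}\leq\eps \qquad\text{for all } i .
\]
\begin{defn}[Approximate criticality]\label{defn:critical}
	A point $x\in[0,1]^n$ is \emph{$\eps$-KKT stationary} for \eqref{eq:P} if
	\[
		\norm{c(x)}\leq\eps, \qquad \norm{\nabla f(x)+\nabla c(x)^\top y+z}\leq\eps
	\]
	for some $y\in\R^m$ and some $\eps$-complementary $z$.
	It is \emph{$\eps$-stationary for the constraint violation} if
	\[
		\norm{c(x)}>\eps, \qquad \big\lVert \nabla c(x)^\top c(x)/\norm{c(x)}+z \big\rVert\leq\eps
	\]
	for some $\eps$-complementary $z$.
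	In either case $x$ is called \emph{$\eps$-critical}.
\end{defn}
The second alternative is needed because \eqref{eq:P} may be infeasible.
As in \cite{cartis2022}, it involves the gradient of $\norm{c}$ rather than of $\norm{c}^2$, so it does not hold merely because $c(x)$ is small.
For the subproblems we use a second-order notion.
\begin{defn}[Acceptable point]
	A point $x\in(0,1)^n$ is \emph{$\delta$-acceptable} for a twice differentiable function $\varphi$ if $\norm{\nabla\varphi(x)}\leq\delta$ and $\nabla^2\varphi(x)\succ-\delta I$.
\end{defn}

\section{Approach and Algorithm}\label{sec:methods}
Given a dual estimate $\hat y$ in a bounded set $Y\subset\R^m$, the regularized barrier subproblem of \cite{demarchi2022} is the minimization of
\[
	F(x) := f(x)+\frac{1}{2\rho}\norm{c(x)+\rho\hat y}^2+\mu\, b(x)
\]
over $(0,1)^n$.
We take the inverse barrier and tie the parameters to the tolerance:
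\[
	b(x):=\sum_{i=1}^n\Big(\frac1{x_i}+\frac1{1-x_i}\Big),\qquad
	\rho:=\eps^3,\qquad \mu:=\eps^5,\qquad \nu:=\rho\mu .
\]
All exponents in this paper are chosen for convenience; they affect the bounds only through constants.
It is easier to work with the scaled function
\[
	\Phi:=\rho F=\psi+\nu b,\qquad \psi:=\rho f+\tfrac12\norm{c+\rho\hat y}^2 .
\]
A \emph{merit function} is any $\varphi=\Phi+\innprod{v}{\cdot}$ whose \emph{tilt} $v$ satisfies $\norm{v}_1\leq1$.
A \emph{slice} is a function $g$ on $(0,1)^q$, $0\leq q\leq n$, obtained from a merit function by freezing its last $n-q$ arguments.
The Newton step $u\mapsto u+\Delta u$ for a slice solves
\[
	\begin{bmatrix} H & A^\top\\ A & -\rho I\end{bmatrix}
	\begin{bmatrix}\Delta u\\ \Delta y\end{bmatrix}
	=-\begin{bmatrix}\nabla g(u)/\rho\\ 0\end{bmatrix},
\]
where $A$ consists of the first $q$ columns of $\nabla c$, and $H$ is the leading $q\times q$ block of $\nabla^2f+\sum_iy_i\nabla^2c_i+\mu\nabla^2b$ with $y=\hat y+c/\rho$.
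This is the regularized system of \cite[\S 3]{demarchi2022} with some variables held fixed.

We follow stationary points along \emph{homotopies} $\{g_s\}$ of two kinds.
In a \emph{coordinate homotopy}, $g_s(u)=\varphi(u,s,x_{k+1},\ldots,x_n)$ with $u\in(0,1)^{k-1}$ and $s\in(0,1)$.
In a \emph{time homotopy}, $g_s$ is the merit function for the parameter $p(s)$, $s\in[0,1]$, with fixed $\hat y$ and fixed tilt.
Each use of a homotopy comes with tolerances and a predictor order satisfying
\begin{equation}\label{eq:tol}
	0<\delta\leq\nu^8,\qquad 0<\eta\leq\delta^4,\qquad \tau:=\eta^{10},\qquad N:=\lfloor2\log_2(1/\eta)\rfloor .
\end{equation}

Polynomial extrapolation from $i$ equally spaced values to the next one is given by
\[
	E(u^0,\ldots,u^{i-1}):=\sum_{j=1}^i(-1)^{j-1}\binom ij u^{i-j}.
\]
The procedure $\Predict(\bar s,\bar u,\ell)$, for a signed step $\ell$ with $\eta\leq|\ell|\leq1$, builds a polynomial model of the stationary path near $(\bar s,\bar u)$.
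It uses the nodes $\sigma_i:=\bar s+i\eta^4\ell$, $i=0,\ldots,N$.
\begin{enumerate}
	\item Obtain $u^0$ from $\bar u$ by $\lceil\log_2(6N)\rceil$ Newton steps for $g_{\sigma_0}$.
	\item For $i=1,\ldots,N$, obtain $u^i$ from $E(u^0,\ldots,u^{i-1})$ by $\lceil\log_2(6N/i)\rceil$ Newton steps for $g_{\sigma_i}$.
	\item Return the polynomial $\pi$ of degree at most $N$ with $\pi(\sigma_i)=u^i$ for all $i$.
\end{enumerate}
The procedure \emph{fails} if a point leaves the domain or a Newton matrix is singular.
Since $N^N/N!\leq e^N$, it takes $O(N)$ Newton steps.
For slices of dimension zero there is nothing to compute.

\begin{algorithm}[ht]
	\DontPrintSemicolon
	\caption{$\Descend(k,\varphi,x,\delta)$, descent in the first $k$ coordinates}\label{alg:descend}
	\lIf{$k=0$}{\Return $x$}
	Set $h\gets\delta^3$, $\eta\gets\delta^{2n+4}$, and $\tau,N$ as in \eqref{eq:tol}\;
	Draw $w$ uniformly from $[-\frac{\delta}{4n},\frac{\delta}{4n}]^{k-1}$ and set $\tilde\varphi\gets\varphi+\innprod{(w,0)}{\cdot}$\;
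	Let $g_s(u):=\tilde\varphi(u,s,x_{k+1},\ldots,x_n)$\;
	$x\gets\Descend(k-1,\tilde\varphi,x,\tau)$\;
	\While{$|\partial_k\tilde\varphi(x)|>\delta/2$}{
		Set $\ell\gets-h\sign\partial_k\tilde\varphi(x)$ and $\pi\gets\Predict(x_k,(x_1,\ldots,x_{k-1}),\ell)$\;
		Let $T$ be the set of points $(\pi(s),s,x_{k+1},\ldots,x_n)\in(0,1)^n$ with $s=x_k+2^r\ell$, $r=0,1,2,\ldots$, such that $\norm{\nabla g_s(\pi(s))}\leq\tau$ and $g_s(\pi(s))\leq\tilde\varphi(x)-\tau$; let $T=\emptyset$ if $\Predict$ failed\;
		\lIf{$T\neq\emptyset$}{$x\gets$ a minimizer of $\tilde\varphi$ over $T$}
		\lElse{$x\gets\Descend(k-1,\tilde\varphi,x+\ell e_k,\tau)$}
	}
	\Return $x$\;
\end{algorithm}

Algorithm~\ref{alg:descend} moves $x_k$ downhill while keeping the earlier coordinates nearly stationary.
It takes long steps along the predicted curve whenever it can.
Otherwise, for instance at a fold, it takes a short step and recovers stationarity by descent in one dimension less.
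Algorithm~\ref{alg:solve} adds the usual steps along directions of negative curvature.
The vector $\zeta$ there can be read off a Cholesky factorization of $\nabla^2\varphi(x)+\delta I$ when it breaks down.

\begin{algorithm}[ht]
	\DontPrintSemicolon
	\caption{$\Solve(\varphi,x,\delta)$, subsolver for the regularized subproblem}\label{alg:solve}
	$x\gets\Descend(n,\varphi,x,\delta^6)$\;
	\While{$\nabla^2\varphi(x)\not\succ-\delta I$}{
		Find $\zeta$ with $\norm{\zeta}=1$, $\zeta^\top\nabla^2\varphi(x)\zeta\leq-\delta$ and $\innprod{\nabla\varphi(x)}{\zeta}\leq0$\;
		$x\gets\Descend(n,\varphi,x+\delta^2\zeta,\delta^6)$\;
	}
	\Return $x$\;
\end{algorithm}

Algorithm~\ref{alg:track} is the real-time scheme, with sampling instants $s_j:=j/J$.
Its ordinary iteration is one Newton step from an extrapolated warm start.
When this step is rejected, the history is rebuilt over $N$ \emph{recovery samples}.
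An undefined trial point counts as not acceptable.
At time $s_j$ the scheme uses $p(s)$ only for $s\leq s_j$, and it needs values between sampling instants only during recovery.

\begin{algorithm}[ht]
	\DontPrintSemicolon
	\caption{Real-time regularized interior point method}\label{alg:track}
	\KwData{$\eps>0$, integer $J\geq1$, $\hat y\in Y$, trajectory $p\colon[0,1]\to\PP$}
	Set $\delta\gets\nu^8$, $\eta\gets\delta^{2n+4}/J^2$, and $\tau,N$ as in \eqref{eq:tol}\;
	Draw $w$ uniformly from $[-\frac{\delta}{4n},\frac{\delta}{4n}]^{n}$; let $\{g_s\}$ be the time homotopy with tilt $w$\;
	Set $x^0\gets\Solve(g_0,(\frac12,\ldots,\frac12),\tau)$ and $R\gets N$\;
	\For{$j=1,\ldots,J$}{
		\If{$R=0$}{
			Obtain $x^j$ from $E(x^{j-N},\ldots,x^{j-1})$ by one Newton step for $g_{s_j}$\;
			\lIf{$x^j$ is not $\tau$-acceptable for $g_{s_j}$}{$R\gets N$}
		}
		\If{$R>0$}{
			Set $R\gets R-1$, $\pi\gets\Predict(s_{j-1},x^{j-1},1/J)$ and $x^j\gets\pi(s_j)$\;
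			\lIf{$x^j$ is not $\tau$-acceptable for $g_{s_j}$}{$x^j\gets\Solve(g_{s_j},x^{j-1},\tau)$}
		}
	}
\end{algorithm}

We measure work in \emph{evaluations}.
One evaluation computes $f$, $c$ and their first two derivatives at one point, and includes at most one Newton step or Cholesky test.
For fixed $n$ and $m$, the remaining work amounts to $O(N)$ arithmetic operations per evaluation.
All arithmetic is exact.

\section{Convergence Analysis}\label{sec:convergence}
The following assumptions hold throughout this section.
\begin{enumerate}[label=(\textsc{a}\arabic*)]
	\item\label{ass:tame} The set $\PP$ is compact and subanalytic, and $f$ and $c$ are continuous and subanalytic on $[0,1]^n\times\PP$.
	\item\label{ass:smooth} The functions $f(\cdot,p)$ and $c(\cdot,p)$ are twice differentiable. Their first and second derivatives are bounded and Lipschitz continuous, uniformly in $p\in\PP$.
\end{enumerate}
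Fix $K$ that bounds $|\psi|$, $\norm{\nabla\psi}$, $\norm{\nabla^2\psi}$ and the Lipschitz constant of $\nabla^2\psi$ for all $p\in\PP$, $\hat y\in Y$ and $\rho\in(0,1]$.
We take $\eps\leq\eps_0$, where $\eps_0>0$ is small enough for the elementary inequalities below.
It depends only on the dimensions, on $Y$, and on the bounds for $f$, $c$ and their derivatives.
Tolerances always satisfy \eqref{eq:tol}.
Constants, including those in $O(\cdot)$, depend only on $(f,c,\PP,Y)$ and, for time homotopies, on the trajectory.

We begin with three lemmas that use only smoothness.
Let $B_r:=[r,1-r]$.
\begin{lem}\label{lem:bounds}
	Let $\varphi$ be a merit function and $g$ a slice of dimension $q$.
	\begin{enumerate}[label=(\roman*)]
		\item On $B_{\nu^2}^q$, the norm and the Lipschitz constant of $\nabla^2g$ are at most $1/\delta$.
		\item If $\varphi(x)\leq K+2$, then $x\in B_{2\nu^2}^n$.
		\item If $\norm{\nabla g(u)}\leq1$, then $u\in B_{2\nu^2}^q$. If moreover $q=n$, then $\nu b(u)\leq1$.
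		\item If $\norm{\nabla\Phi(x)}\leq\nu^8$, then $x$ is $\eps$-critical for \eqref{eq:P}.
	\end{enumerate}
\end{lem}
\begin{proof}
	Both quantities in (i) are at most $K+12\nu^{-7}\leq\nu^{-8}$.
	Claim (ii) follows from $\nu b(x)\leq2K+3$.
	For (iii), let $t:=\min\{u_i,1-u_i\}$.
	The $i$-th component of the gradient gives $\nu(t^{-2}-4)\leq K+2$.
	Hence $t^2\geq\nu/(K+6)$, which implies both assertions.

	For (iv), set $y:=\hat y+c(x)/\rho$ and $z:=\mu\nabla b(x)$.
	If $x_i>\eps$ then $-z_i\leq\mu/\eps^2\leq\eps$, and likewise at the upper bound, so $z$ is $\eps$-complementary.
	The vector $\nabla f+\nabla c^\top y+z=\nabla\Phi/\rho$ has norm at most $\eps$, which settles the case $\norm{c(x)}\leq\eps$.
	Otherwise
	\[
		\frac{\nabla c^\top c}{\norm c}+\frac{\rho}{\norm c}z=\frac{\nabla\Phi-\rho\nabla f-\rho\nabla c^\top\hat y}{\norm c}
	\]
	has norm $O(\eps^2)\leq\eps$, and the factor $\rho/\norm c\leq1$ preserves $\eps$-complementarity.
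\end{proof}
Every Taylor estimate below is made within distance $\nu^2$ of a point covered by (ii) or (iii), so the bounds in (i) apply.

A slice $g$ is called \emph{regular} if all eigenvalues of $\nabla^2g(u)$ have modulus at least $\eta$ whenever $\norm{\nabla g(u)}\leq\eta^2$.
Slices of dimension zero are regular.
A quantitative form of Sard's argument shows that a random tilt makes any given slice regular with high probability.
\begin{lem}\label{lem:sard}
	Let $g$ be a slice of dimension $q$ and let $w$ be uniformly distributed on $[-\frac{\delta}{4n},\frac{\delta}{4n}]^q$.
	Then $g+\innprod w\cdot$ fails to be regular with probability $O(\eta\delta^{-2n})$.
\end{lem}
\begin{proof}
	Failure means that $\norm{\nabla g(u)+w}\leq\eta^2$ at some $u$ where $\nabla^2g(u)$ has an eigenvalue of modulus less than $\eta$.
	Such a point lies in $B_{\nu^2}^q$ by Lemma~\ref{lem:bounds}(iii).
	Divide this box into at most $(2/\eta)^q$ cubes of side at most $\eta$, and consider a cube containing a point $u^\circ$ with such an eigenvalue.
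	On that cube,
	\[
		\nabla g(u)=\nabla g(u^\circ)+\nabla^2g(u^\circ)(u-u^\circ)+O(\eta^2/\delta).
	\]
	In an eigenbasis of $\nabla^2g(u^\circ)$, the $\eta^2$-neighborhood of the image of the cube therefore lies in a box with one side $O(\eta^2/\delta)$ and the other sides $O(\eta/\delta)$.
	Summing over the cubes, the bad vectors $w$ have volume $O(\eta\delta^{-q})$.
	It remains to divide by $(\delta/(2n))^q$.
\end{proof}

\begin{lem}\label{lem:newton}
	Let $g$ be a slice.
	\begin{enumerate}[label=(\roman*)]
		\item If $g$ is regular and $\norm{\nabla g(u)}\leq\tau$, there is exactly one stationary point $\xi$ within distance $\eta^8$ of $u$.
		It satisfies $\norm{u-\xi}\leq2\eta^9$ and $|g(u)-g(\xi)|\leq\tau$.
		\item Let $\xi$ be a stationary point whose Hessian eigenvalues have modulus at least $\eta/2$.
		If $\norm{u-\xi}\leq\eta^3$, the Newton step from $u$ is defined and its result $u^+$ satisfies
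		\[
			\norm{u^+-\xi}\leq\frac{2}{\eta\delta}\norm{u-\xi}^2\leq\eta^{-2}\norm{u-\xi}^2 .
		\]
	\end{enumerate}
\end{lem}
\begin{proof}
	(i) On the ball of radius $\eta^8$ about $u$, the map $u'\mapsto u'-\nabla^2g(u)^{-1}\nabla g(u')$ has Lipschitz constant at most $\eta^7/\delta\leq1/2$.
	It moves the center by at most $\eta^9$.
	Thus it has a unique fixed point $\xi$ in the ball, and $\norm{u-\xi}\leq2\eta^9$.
	Moreover $|g(u)-g(\xi)|\leq\norm{u-\xi}^2/(2\delta)\leq\tau$.

	(ii) The eigenvalues of $\nabla^2g(u)$ have modulus at least $\eta/2-\eta^3/\delta\geq\eta/4$.
	The standard Newton estimate gives $\norm{u^+-\xi}\leq\frac4\eta\cdot\frac1{2\delta}\norm{u-\xi}^2$.
\end{proof}

We now turn to \ref{ass:tame}.
Call a set or a function \emph{definable} if it is globally subanalytic.
This class contains the semialgebraic sets and the bounded subanalytic subsets of Euclidean spaces, and it is closed under first-order definitions, including differentiation.
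We use the following published facts.
\begin{enumerate}[label=(\textsc{f}\arabic*)]
	\item\label{fact:omin} \emph{Finiteness, choice and monotonicity} \cite{dries1996}.
	The discrete members of a definable family of sets are finite, with uniformly bounded cardinality.
	A definable family of nonempty sets has a definable selection.
	In a definable family of maps of one real variable, each domain splits into a uniformly bounded number of points and open intervals, on each of which the map is $C^1$ with monotone coordinates.
	\item\label{fact:prep} \emph{Preparation} \cite{parusinski1994,lion1997}.
	Let $G(\omega,s)$ be a definable real function, with $s\in\R$.
	Its domain splits into finitely many definable cells whose fibers over $\omega$ are points or open intervals.
	On each cell of the second kind,
	\[
		G(\omega,s)=a_0(\omega)|s-\theta(\omega)|^{\alpha_0}\,U\Big(\big(a_i(\omega)|s-\theta(\omega)|^{\alpha_i}\big)_{i=1}^{l}\Big).
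	\]
	Here the $\alpha_i$ are rational, $\theta$ and the $a_i$ are definable, and $s\neq\theta(\omega)$ on the cell.
	The argument of $U$ stays in a compact set, on a neighborhood of which $U$ is analytic and nonzero.
\end{enumerate}
All slices of a given dimension belong to one definable family.
Its parameter $\omega$ collects $p$, $\hat y$, $\rho$, $\nu$, the tilt and the frozen coordinates.
Because $\rho$ and $\nu$ are among the parameters, the constant $M$ in the next two lemmas does not depend on $\eps$.
We use one value $M\geq1$ for both.

\begin{lem}\label{lem:chain}
	There is a constant $M$ with the following property.
	If $g$ is a slice, $t>0$, and points $u^1,\ldots,u^r$ satisfy $\norm{\nabla g(u^i)}\leq t$ and $g(u^{i+1})\leq g(u^i)-t$ for all $i$, then $r\leq M$.
\end{lem}
\begin{proof}
	Let $S$ be the set of values of $g$ on $\{\norm{\nabla g}\leq t\}$.
	By \ref{fact:omin} we can select, definably in $(\omega,t,\lambda)$, a point $\gamma(\lambda)$ with $g(\gamma(\lambda))=\lambda$ and $\norm{\nabla g(\gamma(\lambda))}\leq t$ for each $\lambda\in S$.
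	The set $S$ splits into at most $M_0$ points and intervals on which $\gamma$ is $C^1$ with monotone coordinates, where $M_0$ is independent of $(\omega,t)$.
	On such an interval, $1=\innprod{\nabla g(\gamma)}{\gamma'}\leq t\norm{\gamma'}_1$.
	Each coordinate of $\gamma$ varies by at most one, so the interval has length at most $nt$.
	Hence $r\leq(n+1)M_0$.
\end{proof}

A stationary point is \emph{nondegenerate} if its Hessian is nonsingular.
\begin{lem}\label{lem:branches}
	There is a constant $M$ such that every coordinate homotopy has a set $\Theta\subset[0,1]$ of at most $M$ points, including $0$ and $1$, with the following properties.
	Over each component $I$ of $[0,1]\setminus\Theta$, the nondegenerate stationary points of $g_s$ form the graphs of at most $M$ analytic maps, called \emph{branches}.
	With $d(s):=\dist(s,\Theta)$ and $V(s):=g_s(\xi(s))$, every branch $\xi$ satisfies:
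	\begin{enumerate}[label=(\roman*)]
		\item $\norm{\xi^{(j)}(s)}\leq j!\,(M/d(s))^j$ for all $j\geq1$ and $s\in I$.
		\item Let $G$ be $V'$ or one of the ordered eigenvalues of $\nabla^2g_s(\xi(s))$.
		Then $G$ has constant sign on $I$, and $|G(s')|\geq|G(s)|/2$ whenever $|s'-s|\leq d(s)/M$.
	\end{enumerate}
	The same holds for the time homotopies of a fixed subanalytic trajectory.
\end{lem}
\begin{proof}
	Nondegenerate stationary points are isolated, so their number is uniformly bounded by \ref{fact:omin}.
	Ordering them lexicographically gives finitely many definable maps $\xi(\omega,s)$.
	Apply \ref{fact:prep} to their coordinates, to the associated eigenvalues, to $V$, and to $V'$ where it exists.
	For given $\omega$, let $\Theta$ consist of $0$, $1$, the endpoints of all fibers of all cells, and those centers $\theta(\omega)$ that lie in $[0,1]$.
	Its size is uniformly bounded.
	On a component $I$, each prepared function $G$ is either nowhere defined or given by a single formula from \ref{fact:prep}, with $|s-\theta|\geq d(s)$.
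	In particular, it is analytic and has constant sign there.

	For complex $\sigma$ with $|\sigma-s|\leq\kappa d(s)$ and $\kappa<1$, continue each power $|s-\theta|^\alpha$ as
	\[
		|s-\theta|^\alpha\Big(1+\frac{\sigma-s}{s-\theta}\Big)^{\alpha}.
	\]
	This multiplies it by $1+O(\kappa)$.
	The bounded argument of $U$ thus moves by $O(\kappa)$, and $U$ is holomorphic and bounded away from zero on a complex neighborhood of the compact set in \ref{fact:prep}.
	There are finitely many cells.
	Hence, for one $\kappa\in(0,1)$ independent of $(\omega,s)$, each $G$ extends holomorphically to this disc with
	\[
		|G(\sigma)-G(s)|\leq|G(s)|/2 .
	\]
	For $M\geq\sqrt n/\kappa$ this gives (ii).
	It also gives (i), by Cauchy's estimates, since the coordinates of $\xi(s)$ lie in $(0,1)$.
\end{proof}

The set $\Theta$ appears only in the analysis.
We say that $s$ is regular if $g_s$ is.
If $\bar s\notin\Theta$ is regular and $\norm{\nabla g_{\bar s}(\bar u)}\leq\tau$, then Lemma~\ref{lem:newton}(i) singles out a branch, which we call \emph{the branch of} $(\bar s,\bar u)$.

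Consider nodes $\sigma_0,\ldots,\sigma_i$ with spacing $\Delta>0$ in an interval on which $d\geq d_0>0$.
The $i$-th finite difference of a branch has norm at most $\Delta^i\sup\norm{\xi^{(i)}}$.
So if $\norm{u^j-\xi(\sigma_j)}\leq\beta$ for $j<i$, Lemma~\ref{lem:branches}(i) yields
\begin{equation}\label{eq:extrap}
	\norm{E(u^0,\ldots,u^{i-1})-\xi(\sigma_i)}\leq(iM\Delta/d_0)^i+2^i\beta .
\end{equation}
The next lemma shows that the predictor is accurate over a fixed fraction of the distance to $\Theta$.
Ill-conditioning affects only its order $N$, and does so logarithmically.
\begin{lem}\label{lem:predict}
	Let $\bar s$ be regular, $\norm{\nabla g_{\bar s}(\bar u)}\leq\tau$, and $\eta\leq|\ell|\leq d(\bar s)/(128M)$.
	Let $\xi$ be the branch of $(\bar s,\bar u)$.
	Then $\Predict(\bar s,\bar u,\ell)$ does not fail, and
	\[
		\norm{\pi(s)-\xi(s)}\leq\eta^{11},\qquad\norm{\nabla g_s(\pi(s))}\leq\tau,\qquad|g_s(\pi(s))-V(s)|\leq\tau
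	\]
	for all $s=\bar s+t\ell$ with $t\geq1$ and $|s-\bar s|\leq d(\bar s)/(128M)$.
\end{lem}
\begin{proof}
	The nodes $\sigma_i$ lie between $\bar s$ and $s$.
	On this interval $d\geq d_0:=d(\bar s)/2$, and the Hessian eigenvalues along $\xi$ have modulus at least $\eta/2$ by Lemma~\ref{lem:branches}(ii).
	We show by induction that
	\begin{equation}\label{eq:nodes}
		\norm{u^i-\xi(\sigma_i)}\leq\eta^{6N},\qquad i=0,\ldots,N.
	\end{equation}
	By Lemma~\ref{lem:newton}(ii), the error divided by $\eta^2$ is at most squared by each Newton step.
	An initial error of at most $\eta^{3i}$, with $i\geq1$, makes this quotient at most $\eta^i$, so $\lceil\log_2(6N/i)\rceil$ steps reduce the error below $\eta^{6N}$.
	At node $0$ the initial error is at most $2\eta^9\leq\eta^3$.
	At node $i\geq1$, by \eqref{eq:extrap} and $N\eta\leq1$, it is at most
	\[
		(i\eta^4/64)^i+2^N\eta^{6N}\leq\eta^{3i}.
	\]
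	This proves \eqref{eq:nodes}.

	By the interpolation remainder formula and Lemma~\ref{lem:branches}(i), the interpolant of the exact values $\xi(\sigma_i)$ differs from $\xi(s)$ by at most
	\[
		(M|s-\bar s|/d_0)^{N+1}\leq64^{-(N+1)}\leq\eta^{12}.
	\]
	The nodes are at least $\eta^5$ apart, so each Lagrange basis polynomial has modulus at most $\eta^{-5N}$ at $s$.
	The errors \eqref{eq:nodes} thus contribute at most $(N+1)\eta^N\leq\eta^{12}$.
	The first estimate follows, and the other two follow from it by Lemma~\ref{lem:bounds}.
\end{proof}

We can now count the steps of the recursion.
Call $(\varphi,x,\delta)$ \emph{admissible} if $\delta\leq\nu^8$, the tilt $v$ of $\varphi$ satisfies $\norm v_1+\delta\leq1$, and $\varphi(x)+\delta\leq K+2$.
\begin{prop}\label{prop:descend}
	Let $(\varphi,x,\delta)$ be admissible and $0\leq k\leq n$.
	\begin{enumerate}[label=(\roman*)]
		\item For every outcome of the random draws, $\Descend(k,\varphi,x,\delta)$ terminates.
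		It changes only the first $k$ coordinates, and its output $x^+$ satisfies
		\[
			\norm{(\partial_i\varphi(x^+))_{i\leq k}}\leq\delta,\qquad\varphi(x^+)\leq\varphi(x)+\delta .
		\]
		\item The number of evaluations is $O(\log^2(1/\delta))$, both in expectation and with probability $1-O(\delta)$.
	\end{enumerate}
\end{prop}
\begin{proof}
	We use induction on $k$; the case $k=0$ is trivial.
	Write $x^{\mathrm{in}}$ for the input and $x$ for the current point.

	(i) We have $\norm w_1\leq\delta/4$ and $\delta/4+2\tau\leq\delta$.
	Hence $(\tilde\varphi,x',\tau)$ is admissible whenever $\tilde\varphi(x')\leq\tilde\varphi(x^{\mathrm{in}})+\tau$.
	The first recursive call returns such a point.
	Each pass through the loop then lowers $\tilde\varphi$ by at least $\tau$.
	This holds by definition if $T\neq\emptyset$.
	Otherwise Lemma~\ref{lem:bounds} gives
	\[
		\tilde\varphi(x+\ell e_k)\leq\tilde\varphi(x)-\frac{h\delta}2+\frac{h^2}{2\delta}\leq\tilde\varphi(x)-2\tau ,
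	\]
	so the recursive call is admissible and gives back at most $\tau$.
	Since $\tilde\varphi$ is bounded below, the loop ends.
	Before and after each pass, $\norm{(\partial_i\tilde\varphi(x))_{i<k}}\leq\tau$.
	At the end, the first $k$ partial derivatives of $\varphi$ therefore have norm at most $\tau+\delta/4+\delta/2\leq\delta$, and $\varphi(x^+)\leq\varphi(x^{\mathrm{in}})+\tau+\delta/4$.

	(ii) The coordinate $x_k$ stays on the grid $(x_k^{\mathrm{in}}+h\mathbb Z)\cap(0,1)$, which does not depend on $w$.
	By Lemma~\ref{lem:sard}, the number $Z$ of grid points that are not regular satisfies
	\[
		\mathbb E Z=O(h^{-1}\eta\delta^{-2n})=O(\delta).
	\]
	Fix $w$.
	This fixes the homotopy $\{g_s\}$ and its branches for the entire loop.
	Call a pass \emph{ordinary} if it starts at a regular grid point $\bar s$ with $d(\bar s)\geq128Mh$, and \emph{exceptional} otherwise.

	Exceptional passes start from at most $Z+M(256M+1)$ grid points.
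	By Lemma~\ref{lem:chain}, applied to $g_{\bar s}$ with $t=\tau$, at most $M$ passes start from any one grid point $\bar s$.
	So there are $O(1+Z)$ exceptional passes.

	Consider an ordinary pass, and let $\xi$ be the branch of its starting point, defined on $I$.
	The derivative $V'(\bar s)$ equals $\partial_k\tilde\varphi$ at $(\xi(\bar s),\bar s,x_{k+1},\ldots,x_n)$.
	It differs from $\partial_k\tilde\varphi(x)$ by at most $2K\eta^9\leq\delta/4$, because the mixed second derivatives of $\tilde\varphi$ are those of $\psi$.
	By Lemma~\ref{lem:branches}(ii), $V$ strictly decreases on $I$ in the direction of $\ell$, at a rate of at least $\delta/8$ within distance $d(\bar s)/M$ of $\bar s$.
	Let $r\geq0$ be the largest integer with $2^rh\leq d(\bar s)/(128M)$, and put $s^+:=\bar s+2^r\ell$.
	Lemmas~\ref{lem:predict} and~\ref{lem:newton}(i) give $\norm{\nabla g_{s^+}(\pi(s^+))}\leq\tau$ and
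	\[
		g_{s^+}(\pi(s^+))\leq V(s^+)+\tau\leq V(\bar s)-\frac{h\delta}8+\tau\leq\tilde\varphi(x)-\tau .
	\]
	Thus $T\neq\emptyset$, so an ordinary pass makes no recursive call.
	Moreover, all later iterates satisfy $\tilde\varphi\leq V(s^+)+\tau$.

	The algorithm may leave the branch $\xi$ and return to it.
	Suppose that a later ordinary pass starts at $\bar s'$ and has the same branch.
	Then $V(\bar s')\leq V(s^+)+2\tau$.
	Every grid point $s\in I$ that precedes $s^+$ in the direction of $\ell$ satisfies
	\[
		V(s)\geq V(s^+-\ell)\geq V(s^+)+h\delta/8>V(s^+)+2\tau .
	\]
	Hence $\bar s'$ lies at or beyond $s^+$.
	The direction $\ell$ is the same for all ordinary passes on $\xi$, so their intervals from $\bar s$ to $s^+$ do not overlap.
	Each such interval has length at least $d(\bar s)/(256M)$, and $h\leq d\leq2d(\bar s)$ on it.
	It therefore contributes at least $1/(512M)$ to
	\[
		\int_{I\cap\{d\geq h\}}\frac{\mathrm ds}{d(s)}\leq2\ln\frac1h .
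	\]
	There are at most $M^2$ branches, and so at most $1024M^3\ln(1/h)$ ordinary passes.

	Apart from recursion, a pass costs $O(N+\log(1/h))=O(\log(1/\delta))$ evaluations.
	Given $w$, the call thus makes $O((1+Z)\log^2(1/\delta))$ evaluations of its own and $O(1+Z)$ recursive calls, whatever the later draws are.
	Each recursive call uses fresh randomness, and $\log(1/\tau)=10(2n+4)\log(1/\delta)$.
	By induction its expected cost, conditional on the past, is $O(\log^2(1/\delta))$.
	Averaging over $w$ gives the bound in expectation.
	Finally, $Z=0$ with probability $1-O(\delta)$.
	In that case there are $O(1)$ recursive calls, and a union bound over them completes the induction.
\end{proof}

\begin{prop}\label{prop:solve}
	If $(\varphi,x,\delta)$ is admissible, then $\Solve(\varphi,x,\delta)$ always returns a $\delta$-acceptable point $x^+$ with $\varphi(x^+)\leq\varphi(x)+\delta$.
	It uses $O(\log^2(1/\delta))$ evaluations, both in expectation and with probability $1-O(\delta)$.
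\end{prop}
\begin{proof}
	A step $\delta^2\zeta$ changes $\varphi$ by at most $-\delta^5/2+\delta^5/6\leq-2\delta^6$.
	By Proposition~\ref{prop:descend}, an admissible call of $\Descend$ with tolerance $\delta^6$ raises $\varphi$ by at most $\delta^6$.
	Inductively, all these calls are admissible.
	Their outputs have gradient norm at most $\delta^6$, and their values decrease by at least $\delta^6$ from one to the next.
	Lemma~\ref{lem:chain} allows at most $M$ such outputs, and Proposition~\ref{prop:descend} bounds the cost of each.
\end{proof}

This yields the worst-case guarantee for a single instance.
\begin{thm}\label{thm:uniform}
	Under \ref{ass:tame}--\ref{ass:smooth} there are $\eps_0,C>0$, depending only on $(f,c,\PP,Y)$, such that the following holds for all $\eps\in(0,\eps_0]$, $p\in\PP$, $\hat y\in Y$ and $x^{\mathrm{ws}}\in[0,1]^n$.
	Let $\bar x$ be the projection of $x^{\mathrm{ws}}$ onto $B_{\eps^3}^n$, and let $x^\ast:=\Solve(\Phi,\bar x,\nu^8)$, computed in exact arithmetic.
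	\begin{enumerate}[label=(\roman*)]
		\item The point $x^\ast$ is always $\eps$-critical for \eqref{eq:P}, with $\nabla^2F(x^\ast)\succ-\eps I$ and $F(x^\ast)\leq F(\bar x)+\eps^2$.
		\item If $x^{\mathrm{ws}}$ is feasible, then $x^\ast$ is $\eps$-KKT stationary and $f(x^\ast)\leq f(x^{\mathrm{ws}})+\eps$.
		\item The number of evaluations, and hence of Newton steps, is at most $C\log^2(1/\eps)$, both in expectation and with probability at least $1-C\eps$.
	\end{enumerate}
\end{thm}
\begin{proof}
	The call is admissible because $\nu b(\bar x)\leq2n\eps^5\leq1$.
	Claims (i) and (iii) follow from Proposition~\ref{prop:solve}, Lemma~\ref{lem:bounds}(iv) and $F=\Phi/\rho$.
	If $x^{\mathrm{ws}}$ is feasible, then $\norm{c(\bar x)+\rho\hat y}=O(\eps^3)$ and $\mu b(\bar x)=O(\eps^2)$.
	Since $b\geq0$, we obtain
	\[
		f(x^\ast)+\frac1{2\rho}\norm{c(x^\ast)+\rho\hat y}^2\leq F(x^\ast)\leq f(x^{\mathrm{ws}})+O(\eps^2).
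	\]
	This bounds the cost.
	As $f$ is bounded, it also gives $\norm{c(x^\ast)}=O(\eps^{3/2})\leq\eps$, which excludes the second alternative in Definition~\ref{defn:critical}.
\end{proof}
The bound applies at each sample of an arbitrary parameter sequence, including one generated in closed loop.
The parameter may also describe the model itself.
For example, all polynomial problems with given dimensions and degree, and with coefficients in $[-1,1]$, form one family.
A single constant then serves them all, however ill-conditioned they are.

For a subanalytic trajectory, almost all of this work can be saved.
The trajectory need not be continuous, and it may consist entirely of degenerate or infeasible instances.
\begin{thm}\label{thm:tracking}
	Let \ref{ass:tame}--\ref{ass:smooth} hold and let $p\colon[0,1]\to\PP$ be subanalytic.
	There is $C>0$, depending only on $(f,c,\PP,Y)$ and $p(\cdot)$, such that Algorithm~\ref{alg:track}, run in exact arithmetic, has the following properties for all $\eps\in(0,\eps_0]$, $J\geq1$ and $\hat y\in Y$.
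	\begin{enumerate}[label=(\roman*)]
		\item Every $x^j$ is $\eps$-critical for \eqref{eq:P} with parameter $p(s_j)$, and $\nabla^2F(x^j)\succ-\eps I$.
		\item In expectation, the whole run takes at most $J+C\log^2(J/\eps)$ Newton steps and $2J+C\log^2(J/\eps)$ evaluations.
		\item With probability at least $1-C\eps$, all but $C\log(J/\eps)$ of the points $x^j$ result from a single Newton step, and $\Solve$ is called at most $C$ times.
	\end{enumerate}
\end{thm}
\begin{proof}
	(i) The first call of $\Solve$ is admissible.
	If $x^{j-1}$ is $\tau$-acceptable for $g_{s_{j-1}}$, then $\nu b(x^{j-1})\leq1$ by Lemma~\ref{lem:bounds}(iii), so $(g_{s_j},x^{j-1},\tau)$ is admissible too.
	By induction, every $x^j$ is $\tau$-acceptable for $g_{s_j}$.
	Removing the tilt leaves the Hessian unchanged and gives $\norm{\nabla\Phi(x^j)}\leq\tau+\delta/4\leq\nu^8$.
	Now apply Lemma~\ref{lem:bounds}(iv).

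	(iii) By Lemma~\ref{lem:sard}, all of $s_0,\ldots,s_J$ are regular except with probability $O(J\eta\delta^{-2n})=O(\delta/J)$.
	Assume that they are, and note that $N=O(\log(J/\eps))$.

	Consider a recovery sample $j$ with $d(s_{j-1})\geq128M/J$, and let $\xi$ be the branch of $(s_{j-1},x^{j-1})$.
	The Hessian eigenvalues at $x^{j-1}$ exceed $-\tau$ and have modulus at least $\eta$, so they are at least $\eta$.
	The Hessian at $\xi(s_{j-1})$ is then positive definite.
	By Lemma~\ref{lem:branches}(ii) it remains so along $\xi$, and by regularity its eigenvalues are at least $\eta$ at sampling instants.
	Lemma~\ref{lem:predict} now shows that $\pi(s_j)$ is accepted and lies within $\eta^{11}$ of $\xi(s_j)$.
	By the uniqueness in Lemma~\ref{lem:newton}(i), the branch of $(s_j,x^j)$ is again $\xi$.
	In particular, $\Solve$ is called at $j\geq1$ only if $d(s_{j-1})<128M/J$.
	This holds for at most $M(256M+1)$ indices.

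	Call $j$ \emph{remote} if $d(s_j)\geq130MN/J$.
	All but $O(N)$ indices are remote, and the remote ones form at most $M$ blocks of consecutive integers.
	For remote $j$ we have $d\geq128MN/J$ on $[s_{j-N},s_j]$.
	Suppose that the single Newton step is rejected at some index in a block.
	This starts $N$ recovery samples.
	As far as they lie in the block, the preceding paragraph places them within $\eta^{11}$ of one branch $\xi$ with positive definite Hessian.

	Let $j$ be a later index of the same block such that $x^{j-N},\ldots,x^{j-1}$ are within $\eta^8$ of the corresponding points of $\xi$.
	By \eqref{eq:extrap}, the warm start has error at most
	\[
		128^{-N}+2^N\eta^8\leq2\eta^6 .
	\]
	Lemma~\ref{lem:newton}(ii) bounds the error after one Newton step by $8\eta^{11}/\delta\leq\delta\tau$.
	The new point is therefore $\tau$-acceptable and again within $\eta^8$ of $\xi(s_j)$.
	By induction, no further rejection occurs in this block.
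	Each block thus contains at most $2N$ recovery samples: at most $N$ left over from before the block, and at most $N$ from its one rejection.
	Altogether there are $O(N)$ recovery samples, which proves (iii).

	(ii) The single Newton steps and their tests account for at most $J$ Newton steps and $2J$ evaluations.
	If all sampling instants are regular, the rest consists of $O(N)$ calls of $\Predict$, each of cost $O(N)$, and $O(1)$ calls of $\Solve$, each of expected cost $O(N^2)$.
	Otherwise the rest has expected cost $O(JN^2)$ by Proposition~\ref{prop:solve}.
	This second case has probability $O(\delta/J)$, so the total additional cost is $O(N^2)$ in expectation.
\end{proof}

\section{A Lower Bound}\label{sec:lower}
Near a regular solution, Newton's method needs $O(\log\log(1/\eps))$ steps.
Under our assumptions no black-box method attains this rate uniformly.
The proof is the familiar reduction from binary search.
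\begin{prop}\label{prop:lower}
	There is a family satisfying \ref{ass:tame}--\ref{ass:smooth}, with $n=1$ and no equality constraints, that has the following property.
	Consider a possibly randomized method that accesses an instance only through values of $f(\cdot,p)$ and its first two derivatives, and always returns an $\eps$-critical point.
	Then, as $\eps\to0$, its expected number of evaluations on the worst instance is $\Omega(\log(1/\eps))$.
\end{prop}
\begin{proof}
	Let $S(t):=10t^3-15t^4+6t^5$ on $[0,1]$, extended by $0$ on the left and by $1$ on the right.
	For $p=(a,\theta)\in[0,1]^2$ define
	\[
		f(x,p):=a^3\Big[1-x+(2x-1)\,S\Big(\frac{x-\theta}a\Big)\Big],
	\]
	with $f:=0$ for $a=0$.
	This function is continuous and semialgebraic.
	It satisfies \ref{ass:smooth} because $S''$ is Lipschitz.

	Let $r:=\lfloor(3\eps)^{-1/3}\rfloor$ and $a:=1/r$, so that $a^3\geq3\eps$.
	Consider the instances $\theta=j/r$ with $j=1,\ldots,r-2$.
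	For $x\leq\theta$ we have $f=a^3(1-x)$.
	An $\eps$-KKT point there would need $z\geq2\eps$ and hence $x\geq1-\eps$, which is impossible.
	For $x\geq\theta+a$ we have $f=a^3x$, and an $\eps$-KKT point would need $x\leq\eps$, again impossible.
	The output must therefore lie in $(j/r,(j+1)/r)$, and so it identifies $j$.

	Across these instances, a query has at most three possible answers.
	Two come from the linear pieces, and one from the instance whose open interval contains the query.
	For fixed random draws, the method is thus a ternary decision tree with $r-2$ distinct leaves, whose average depth is at least $\log_3(r-2)$.
	Averaging over the draws proves the claim.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
For compact subanalytic families with bounded variables and Lipschitz second derivatives, the regularized interior point subproblem can be solved by a randomized method in $O(\log^2(1/\eps))$ expected Newton steps, uniformly over instances and warm starts.
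Along a subanalytic trajectory, one step suffices with high probability at all but logarithmically many samples.
Regularization is what makes recovery by descent always possible: when a solution or a feasible component disappears, the subproblem remains smooth and well posed.

These are complexity results, and we have not tested the algorithms numerically.
The constants are not explicit, and the predictor relies on very high precision.
The tracking bound assumes a noise-free subanalytic trajectory, so for general closed-loop data only Theorem~\ref{thm:uniform} applies.
A finite-precision analysis, explicit constants for structured control problems, and the gap between $\log(1/\eps)$ and $\log^2(1/\eps)$ remain open.

\end{document}
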